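**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# When does Nature get stuck? Mode collapse in adversarial meta-learning and the smoothness of the parameter space

Adversarial Monte Carlo meta-learning trains a statistical procedure against a generator of unfavorable priors. The generator can move its draws only a little at a time, and in practice it often collapses. We ask how far from least favorable a prior can be when no small move improves it. We answer this question for Gaussian linear models over every symmetric convex parameter space. Once a single direction is discarded, the worst ratio of the minimax risk to the Bayes risk of such a prior equals the smoothness constant of the parameter space, up to universal factors. On polytopes, nearly total collapse is stable even for unlimited networks. On ellipsoids, every stable prior is asymptotically least favorable as the effective dimension grows. Local play attains our bounds in polynomially many rounds from any initial prior. For finite networks with skip connections and a normalized generator, every local equilibrium over an ellipsoid yields exactly the minimax linear procedure.

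## INTRODUCTION

### Motivation and background

A minimax procedure is the statistician's optimal strategy in a game against Nature. Nature's optimal strategy is a least favorable prior, whose Bayes risk certifies that no procedure can do better. Luedtke *et al.* (*1*) proposed to learn both strategies by simulation, in a framework called adversarial Monte Carlo meta-learning (AMC). Most of their experiments use an alternating algorithm, in which a procedure network and a prior generator take gradient steps in turn. Their convergence theory concerns a different algorithm, which searches the entire model at each step. With the alternating algorithm, they observed that the prior frequently degenerated to one distribution.

One might attribute this mode collapse to limited networks or noisy gradients, since the Bayes risk is concave in the prior. However, concavity concerns mixtures, which transfer mass between distant points. A small change to a generator's output displaces each draw only slightly. This suggests the following question. *If both networks have unlimited capacity and no small displacement helps Nature, how far from least favorable can the prior be?*

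### Existing work on learning unfavorable priors

Available guarantees rely on global moves. The classical algorithms (*2*, *3*) and the online learning method of (*4*) maximize a risk surface over the whole model in every round. Mirror ascent methods reweight a fixed set of support points (*5*, *6*). For general zero-sum games, Domingo-Enrich *et al.* (*7*) showed by example that transporting mass can fail, and they studied diffusion and reweighting as remedies. They note that diffusion can be exponentially slow, and that their guarantee for reweighting needs an initial density bounded below or exponentially many particles. Benign landscapes and global stability have been established for some generative adversarial networks (*8*, *9*), where the aim is to match a given distribution.

Another literature constructs particular priors or packings that certify near-optimality over ellipsoids (*10*), their intersections (*11*), and bodies of type 2 (*12*). Those results show that a good prior exists. Ours concern every prior at which local improvement stops, and we know of no earlier bound of that kind.

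We borrow three ideas from nonconvex optimization. Testing a local maximum against a random tangent perturbation built from a global optimum is due to work on low-rank semidefinite programs (*13*). That literature also supplies the device of exploiting an unused column (*14*). The use of skip connections to compare local minima with linear predictors appears in (*15*).

### Contributions and organization of this article

We first characterize the worst stable prior for every symmetric convex parameter space. We then obtain the sharp constant for ellipsoids, a rate for local play, and a way to remove severe collapse by expanding the model. Last, we give a guarantee on the maximal risk of finite networks. Pseudocode and all remaining proofs are in Materials and Methods.

### Stable priors and the smoothness constant

Let $\Theta\subset\mathbb R^d$ be an origin-symmetric convex body, that is, the unit ball of a norm $\|\cdot\|$. We write $\|\cdot\|_*$ for the dual norm and $|\cdot|$ for the Euclidean and Frobenius norms. The statistician observes $X=A\theta+Z$, where $\theta\in\Theta$ and $Z$ is standard Gaussian, and estimates $B\theta$. The matrices $A$ and $B\ne0$ are known and arbitrary. The risk is $\mathcal R(T,\theta)=E_\theta|T(X)-B\theta|^2$. This setting includes the known-variance normal mean and the regression experiments of (*1*).

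For a prior $\Pi$ on $\Theta$, let $T_\Pi(X)=E[B\theta\mid X]$ be the Bayes procedure and $r(\Pi)$ its Bayes risk. For a linear subspace $H$, let $\mathcal R^\star(H)$ be the minimax risk over $\Theta\cap H$. Let $L(H)\ge\mathcal R^\star(H)$ be the minimax risk among linear procedures, and let

$$\rho(H)=\max_{h\in H\setminus\{0\}}\frac{|Bh|^2}{\|h\|^2+|Ah|^2}.\tag{1}$$

We omit $H$ when $H=\mathbb R^d$. The quantity $\rho$ is the linear minimax risk of the hardest segment $[-h,h]\subset\Theta$. Thus $\rho\le L$, and $L/\rho$ is an effective dimension. In the normal means problem $A=B=I$, we have $\rho<1$.

Nature's gain from a move of size $\delta$ is

$$\gamma_\delta(\theta)=\max_{\theta'\in\Theta:\ \|\theta'-\theta\|\le\delta}\mathcal R(T_\Pi,\theta')-\mathcal R(T_\Pi,\theta),\qquad \bar\gamma_\delta(\Pi)=E_\Pi[\gamma_\delta(\theta)].\tag{2}$$

We call $\Pi$ *stable* if $\bar\gamma_\delta(\Pi)=0$ for some $\delta>0$. The pair $(T_\Pi,\Pi)$ is then a local equilibrium of the game with unrestricted networks. Equivalently, for some $\delta>0$, no random displacement of the draws by at most $\delta$ within $\Theta$ increases $r$ (Lemma 6). In particular, least favorable priors are stable.

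The *smoothness constant* of $\Theta$ is the smallest $S\in[1,\infty]$ such that

$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2S\|h\|^2\quad\text{for all }x,h.\tag{3}$$

Ellipsoids have $S=1$. For $p\ge2$, the $\ell_p$ norm satisfies Eq. 3 with $S=p-1$ (*16*). Polytopes of dimension at least two have $S=\infty$.

## RESULTS

### Characterizing mode collapse

We begin by showing that additional network capacity cannot rule out collapse.

**Result 1.** Let $\Theta$ be a polytope, let $B$ be injective, and let $v$ maximize $|B\theta|$ over $\Theta$. For all small $\epsilon>0$, the prior with mass $1-\epsilon$ at $v$ and mass $\epsilon$ at $-v$ is stable. Its Bayes risk is at most $4\epsilon|Bv|^2$.

Whatever its shape, $\Theta$ behaves like an interval when $A=B$ has a single row, and Result 1 applies to that interval. Nature can therefore always be stuck in one direction. Our main theorem determines how much more can be lost.

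**Theorem 1 (Smoothness characterizes collapse).** Let $d\ge2$, and let $H$ range over the hyperplanes through the origin.

(i) If $S<\infty$, then for all $A$ and $B$ and every stable prior $\Pi$,
$$\inf_H\mathcal R^\star(H)\le121\,S\,r(\Pi).$$

(ii) For every $s<S$, there are $A$, $B$, and a stable prior $\Pi$ such that
$$\inf_H\mathcal R^\star(H)\ge\frac{s}{72}\,r(\Pi).$$

Hence, for each individual body $\Theta$, the worst ratio lies between $S/72$ and $121S$.

The upper bound comes from one move. Nature splits each draw by adding a small amount of noise parallel to the boundary. Against a Bayes procedure, splitting increases the average risk. Because the boundary is curved, the draws must then be shrunk back into $\Theta$, at a cost of at most $S\,r(\Pi)$ per unit of added variance. If $r(\Pi)$ is too small, the gain exceeds the cost.

### Sharp bounds in high dimensions

When the effective dimension is large, the lost direction is negligible and the constant 121 can be replaced by $1+o(1)$.

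**Theorem 2 (Bayes risk of stable priors).** If $S<\infty$, then every stable prior satisfies

$$r(\Pi)\ge r_0:=\frac1S\max\left\{\frac{L-8\rho}{9},\ L-9\rho^{1/8}L^{7/8}\right\}.\tag{4}$$

Recall that $r(\Pi)\le\mathcal R^\star\le L$. On ellipsoids, it follows that $r(\Pi)/\mathcal R^\star\to1$ as $L/\rho\to\infty$, uniformly over stable priors, designs, and estimands. For normal means, it suffices that $\mathcal R^\star\to\infty$. Thus every stable prior attains Pinsker's constant (*10*).

The dependence on $S$ has the right order in this regime as well.

**Result 2.** Let $p\ge3$ and $A=B=I$. There is a sequence of $\ell_p$ balls with $\mathcal R^\star\to\infty$ that carry stable priors with $r(\Pi)\le9\mathcal R^\star/p$.

### Escaping collapse by local play

Algorithm 1 in Materials and Methods is an idealized alternating algorithm. In each round, the statistician plays the Bayes procedure, and Nature moves a fraction of its draws to the best point within distance $\delta$.

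**Theorem 3 (Rate of escape).** Suppose that $S<\infty$. Scale $B$ so that $\max_\Theta|B\theta|=1$, and let $0<\delta\le1/(1+\max_\Theta|A\theta|)$. From any initial prior, including a point mass, $K$ rounds of Algorithm 1 yield a prior with Bayes risk at least
$$r_0-CK^{-1/12},$$
where $C$ is bounded by a universal polynomial in $S$ and $1/\delta$.

The dimension affects the error term only through $S$ and $\delta$. By contrast, for small $\delta$, the same algorithm never leaves the priors of Result 1.

### Expanding the model

Luedtke *et al.* (*1*) found in one experiment that training over a slightly larger model improved behavior near the boundary, and they asked whether this helps more generally. Our results identify an expansion that provably helps Nature, namely, rounding the corners.

Let $\Theta_0=\{\theta:|a_i\cdot\theta|\le1,\ i\le N\}$ be a polytope with minimax risk $\mathcal R_0^\star$. For $\epsilon>0$, put
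$$p=\max\left\{2,\frac{\log N}{\log(1+\epsilon)}\right\},\qquad\Theta=\Big\{\theta:\sum_i|a_i\cdot\theta|^p\le N\Big\}.$$
Then $\Theta_0\subset\Theta\subset(1+\epsilon)\Theta_0$. Rescaling the data and adding noise shows that $\mathcal R_0^\star\le\mathcal R^\star\le(1+\epsilon)^2\mathcal R_0^\star$. Since $S\le p-1$, every stable prior on $\Theta$ has Bayes risk at least $(\mathcal R_0^\star-8\rho)/(9p)$. When $\mathcal R_0^\star\ge16\rho$, a small fixed expansion therefore replaces the unbounded loss in Result 1 by a factor of order $\log N$.

### Guarantees for the learned procedure

So far, we have bounded the performance of the prior. A hard boundary can still leave parts of the model unexplored.

**Result 3.** Let $A=B=I$ and $d=3$. For arbitrarily large $m$, the uniform distribution on the sphere of radius $m$ is stable in the Euclidean ball of radius $m$. As $m\to\infty$, its Bayes risk tends to 2 and $\mathcal R^\star\le3$, but its Bayes procedure has risk $\{1+o(1)\}m^2$ at the origin.

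This defect can be removed by normalizing the generator so that $E\|\theta\|^2=1$, instead of confining each draw to $\Theta$. The resulting guarantee needs neither unlimited capacity nor a Bayes procedure. Let $\Pi$ have all moments and satisfy this normalization. Let $T$ be twice continuously differentiable, with $T$ and its first two derivatives of polynomial growth. We use two conditions.

A1) The Bayes risk under $\Pi$ of $x\mapsto\alpha T(\beta x+b)+c+Dx$ has a local minimum at $(\alpha,\beta,b,c,D)=(1,1,0,0,0)$.

A2) For each $h\in\mathbb R^d$, the Bayes risk of $T$ under the law of $(\theta+t\xi h)/(E\|\theta+t\xi h\|^2)^{1/2}$ has a local maximum at $t=0$. Here $\xi$ is an independent standard Gaussian variable.

These conditions hold at every local Nash equilibrium in the weights of the following networks. The procedure is a multilayer perceptron of any size, with hyperbolic tangent or softplus activations, affine first and last layers, and a linear skip connection. The perturbations in A1 are then small changes to its weights. The generator is a normalization of $G(U)+\Lambda U'$, where $G$ is any network whose output has all moments, $U'\sim N(0,I_{d+1})$ is independent of $U$, and $\Lambda$ is a trainable $d\times(d+1)$ matrix. For a unit vector $w\in\ker\Lambda$, adding a multiple of $hw^\top$ to $\Lambda$ produces the perturbation in A2.

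**Theorem 4 (Local equilibria of finite networks).** Suppose that $S<\infty$ and that A1 and A2 hold. Let $r$ be the Bayes risk of $T$ under $\Pi$, let $W=E[\nabla T(X)]$, and let $x\mapsto W^\star x$ be the minimax linear procedure over $\Theta$. Then

$$\frac LS\le r\le L,\qquad\max_{\theta\in\Theta}E_\theta|WX-B\theta|^2\le Sr,\qquad E|T(X)-W^\star X|^2\le\Big(1-\frac1S\Big)L.$$

If $\Theta$ is an ellipsoid, then such equilibria exist, and each of them has $T(x)=W^\star x$ for all $x$.

For a scalar estimand, $L\le1.25\,\mathcal R^\star$ (*17*). In the regression experiment of (*1*), every local equilibrium of the normalized game is therefore within 25% of minimax.

## DISCUSSION

In Gaussian linear models, the worst stable collapse is determined by the geometry of the parameter space. Larger networks do not remove it. Rounding the parameter space controls it, and normalizing the generator also yields a guarantee on the maximal risk.

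Our results have two main limitations. First, the proofs use the additive Gaussian structure. They do not cover the binary prediction problem, where collapse was most persistent in (*1*). Second, Theorem 3 counts rounds of exact local play, and Theorem 4 describes equilibria. Neither shows that stochastic gradient training converges.

The characterization also carries a warning. Applied to a least favorable prior, Theorem 2 shows that linear procedures already perform well over smooth parameter spaces. Spaces on which nonlinear procedures offer large gains, such as $\ell_1$ balls, therefore admit poor stable priors. This supports the use of global interrogation, as in (*1*), in such problems.

## MATERIALS AND METHODS

### Pseudocode for local play

**Algorithm 1. Idealized alternating algorithm.**

1. **initialize** a prior $\Pi_1$ on $\Theta$.
2. **for** $k=1$ to $K$ **do**
3. &emsp;Let $T_k=T_{\Pi_k}$ and $\eta_k=\bar\gamma_\delta(\Pi_k)/44$.
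4. &emsp;Let $\Phi_k(\theta)$ be a measurable choice of maximizer of $\mathcal R(T_k,\cdot)$ over $\{\theta'\in\Theta:\|\theta'-\theta\|\le\delta\}$.
5. &emsp;Define $\Pi_{k+1}$ by drawing $\theta\sim\Pi_k$ and replacing it by $\Phi_k(\theta)$ with probability $\eta_k$.
6. **end for**
7. **return** $\Pi_{K+1}$.

### Technical results for stable priors

Rescaling $B$ multiplies all risks by one constant, and decreasing $\delta$ preserves $\bar\gamma_\delta=0$. In this subsection, we may therefore take $B$ and $\delta$ as in Theorem 3. In particular, $L\le1$.

Fix any prior $\Pi$ on $\Theta$, and write
$$T=T_\Pi,\quad R(\theta)=\mathcal R(T,\theta),\quad r=r(\Pi),\quad e=T(X)-B\theta,$$
$$J=\nabla T(X),\quad j^2=E|J|^2,\quad\lambda(\theta)=\tfrac12\,\theta\cdot\nabla R(\theta).$$
Unsubscripted expectations include $\theta\sim\Pi$. Differentiating the posterior gives $J=BVA^\top$, where $V=\operatorname{Cov}(\theta\mid X)$. All derivatives of $T$ are bounded because $\Theta$ is compact. Differentiating $R(\theta)=E_Z|T(A\theta+Z)-B\theta|^2$ gives

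$$\lambda(\theta)=E_\theta[e\cdot(JA-B)\theta],\qquad\tfrac12\nabla^2R[h,h]=E_\theta|(JA-B)h|^2+E_\theta\big[e\cdot\nabla^2T[Ah,Ah]\big].\tag{5}$$

Lemma 1 measures the effects of splitting and of dilating the prior. Its identities are forms of the known derivatives of Fisher information along the heat flow (*18*) and of the Bayes risk in the signal strength (*19*).

**Lemma 1.** For each $h$, $\tfrac12E\,\nabla^2R[h,h]=E|(JA-B)h|^2$. Moreover, $E\lambda=r-j^2$.

*Proof.* Average Eq. 5 and condition on $X$. The first claim follows from $E[e\mid X]=0$. Since $E[\theta e^\top\mid X]=-VB^\top$, we have $E\lambda=E\operatorname{tr}\{(B-JA)VB^\top\}=r-j^2$. ∎

The next lemma controls the one direction in which the boundary prevents splitting.

**Lemma 2.** Fix $\theta\in\Theta$ and $u\in\mathbb R^d$, and let $a=Au$ and $b=Bu$. At $\theta$,
$$|b|^2-5|a|^2R\le\nabla^2R[u,u]\le2|b|^2+4|a||b|\sqrt R+|a|^2\min\Big\{R+4E_\theta|J|^2,\ 3\big(E_\theta|J^\top e|^{4/3}\big)^{3/4}\Big\}.$$

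*Proof.* A change of measure gives

$$R(\theta+tu)=E_\theta\big[|e-tb|^2\exp(t\,a\cdot Z-t^2|a|^2/2)\big].\tag{6}$$

Hence
$$\nabla^2R[u,u]=2|b|^2-4E_\theta[(e\cdot b)(a\cdot Z)]+Q,\qquad Q=E_\theta\big[|e|^2\{(a\cdot Z)^2-|a|^2\}\big].$$
The middle term has magnitude at most $4|a||b|\sqrt R\le|b|^2+4|a|^2R$, and $Q\ge-|a|^2R$. This proves the lower bound.

Gaussian integration by parts gives $Q=2E_\theta[(e\cdot Ja)(a\cdot Z)]$. Using $2xy\le x^2/2+2y^2$, we obtain $Q\le\tfrac12(Q+|a|^2R)+2E_\theta|Ja|^2$, which yields the first term in the minimum. Hölder's inequality with exponents $4/3$ and $4$ yields the second, since $2\cdot3^{1/4}<3$. ∎

We now construct Nature's move. Lemmas 3 and 5 assume that $S<\infty$. Call a positive semidefinite matrix $\Sigma$ *feasible* if $\Sigma\preceq\sum_ih_ih_i^\top$ for finitely many vectors with $\sum_i\|h_i\|^2\le1$.

**Lemma 3.** Fix $\theta\in\Theta$ and a subgradient $\phi$ of $\|\cdot\|^2$ at $\theta$. If $\Sigma'$ is feasible and $\Sigma'\phi=0$, then, for $0<t\le1$,
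$$\tfrac12\operatorname{tr}\{\Sigma'\nabla^2R(\theta)\}-S\lambda(\theta)\le\gamma_\delta(\theta)/t^2+C_0t,$$
where $C_0$ is a universal polynomial in $S$ and $1/\delta$.

*Proof.* Let $g\sim N(0,\Sigma')$. In this proof, expectations are over $g$. Adding an independent centered Gaussian vector to $g$ gives the law of $\sum_i\xi_ih_i$, with independent standard Gaussian $\xi_i$. Jensen's inequality, followed by Eq. 3 for one summand at a time, gives
$$E\|\theta+tg\|^2\le\|\theta\|^2+St^2,\qquad E\|g\|^2\le S.$$
In any normed space, a centered Gaussian vector satisfies $E\|g\|^k\le c_k(E\|g\|^2)^{k/2}$ with $c_k$ depending only on $k$ (*20*, Corollary 3.2). Thus $E\|g\|^k\le c_kS^{k/2}$.

Let $Y_0=\|\theta+tg\|^2-\|\theta\|^2$. Because $\phi\cdot g=0$, we have $\|\theta\pm tg\|\ge\|\theta\|$. Eq. 3 then gives $0\le Y_0\le2St^2\|g\|^2$. Define
$$Y=Y_0+St^2-EY_0,\qquad\theta'=\frac{\theta+tg}{\sqrt{1+Y}}.$$
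Then $EY=St^2$, and $\theta'\in\Theta$ because $Y\ge Y_0$.

Write $O(t^3)$ for a term whose norm is at most $t^3$ times a universal polynomial in $S$, $1/\delta$, and $\|g\|$. Since $|(1+Y)^{-1/2}-1+Y/2|\le Y^2$,
$$\theta'-\theta=tg-\tfrac12Y\theta+O(t^3).$$
In Eq. 6, we have $|e|\le2$, and also $|b|\le1$ and $|a|\le1/\delta$ when $\|u\|\le1$. The first three derivatives of $R$ in such directions are therefore bounded on $\Theta$ by a universal multiple of $\delta^{-3}$. Taylor's theorem gives
$$R(\theta')-R(\theta)=t\,\nabla R\cdot g-Y\lambda(\theta)+\tfrac12t^2\nabla^2R[g,g]+O(t^3).$$
Since $0\le R\le4$ on $\Theta$, the left side is at most $\gamma_\delta(\theta)+4\|\theta'-\theta\|^3/\delta^3=\gamma_\delta(\theta)+O(t^3)$. Take expectations and divide by $t^2$. ∎

The covariance of the move comes from the standard dual of the linear minimax problem, as used in (*11*). We truncate it so that its signal is bounded in every direction. Let
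$$F(W,\Sigma)=|W|^2+\operatorname{tr}\{(WA-B)\Sigma(WA-B)^\top\}.$$

**Lemma 4.** For each subspace $H$ and $M>0$, there is a feasible $\Sigma$ with range in $H$ such that $A\Sigma A^\top\preceq MI$ and $\min_WF(W,\Sigma)\ge\frac M{1+M}L(H)$.

*Proof.* The risk of $x\mapsto Wx$ at $h$ is $F(W,hh^\top)$. The function $F$ is convex in $W$ and affine in $\Sigma$, and the convex hull of $\{hh^\top:h\in\Theta\cap H\}$ is compact. By the minimax theorem (*21*), some $\Sigma_0$ in this hull has $\min_WF(W,\Sigma_0)=L(H)$. This matrix is feasible.

By diagonalizing $\Sigma_0^{1/2}A^\top A\Sigma_0^{1/2}$, write $\Sigma_0=\sum_if_if_i^\top$ with the $Af_i$ mutually orthogonal. Let $\alpha_i=|Af_i|^2$, $c_i=\min\{1,M/\alpha_i\}$, and $\Sigma=\sum_ic_if_if_i^\top$. Then $\Sigma\preceq\Sigma_0$ and $A\Sigma A^\top\preceq MI$. The minimization over $W$ separates along the $Af_i$, so
$$\min_WF(W,\Sigma)=\sum_i\frac{c_i|Bf_i|^2}{1+c_i\alpha_i}\ge\frac M{1+M}\sum_i\frac{|Bf_i|^2}{1+\alpha_i}=\frac M{1+M}L(H).\qquad∎$$

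Define $\omega=\inf_{0<t\le1}\{\bar\gamma_\delta(\Pi)/t^2+C_0t\}$. For a stable prior and small $\delta$, we have $\omega=0$.

**Lemma 5.** We have $j^2\le r+\omega$. For each nonzero subspace $H$ and $M>0$,

$$\frac{M\,L(H)}{1+M}\le Sr+\omega+(1+M)\rho(H)+2\sqrt{M(1+M)\rho(H)r}+\frac M2\min\Big\{r+4j^2,\ 3\big(E|J^\top e|^{4/3}\big)^{3/4}\Big\}.\tag{7}$$

*Proof.* Lemma 3 with $\Sigma'=0$ and Lemma 1 give $S(j^2-r)\le\omega$, which proves the first claim.

Take $\Sigma$ from Lemma 4, and fix $\theta$ and $\phi$ as in Lemma 3. Let $u=\Sigma\phi/(\phi^\top\Sigma\phi)^{1/2}$, with $u=0$ if $\Sigma\phi=0$. By the Cauchy–Schwarz inequality, $uu^\top\preceq\Sigma$. Thus $\Sigma'=\Sigma-uu^\top$ is feasible, and $\Sigma'\phi=0$. Lemma 3 gives
$$\tfrac12\operatorname{tr}(\Sigma\nabla^2R)\le S\lambda+\gamma_\delta/t^2+C_0t+\tfrac12\nabla^2R[u,u].$$
We have $u\in H$ and $|Au|^2\le M$. For every $\psi$, feasibility gives $(\psi\cdot u)^2\le\sum_i(\psi\cdot h_i)^2\le\|\psi\|_*^2$, so $\|u\|\le1$. Hence $|Bu|^2\le(1+M)\rho(H)$.

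Lemma 2 now bounds the last term by an expression that does not involve $u$. Average over $\theta$, use Jensen's inequality, and minimize over $t$. By Lemma 1, the left side becomes $EF(J,\Sigma)-j^2$, and $S\lambda$ becomes $S(r-j^2)\le Sr-j^2$. Lemma 4, applied to each value of $J$, gives Eq. 7. ∎

**Lemma 6.** One round of Algorithm 1 increases the Bayes risk by at least $\bar\gamma_\delta(\Pi)^2/88$. Consequently, $\Pi$ is stable if and only if, for some $\delta>0$, no displacement by at most $\delta$ increases $r$.

*Proof.* Write $\bar\gamma=\bar\gamma_\delta(\Pi)\le4$ and $\eta=\bar\gamma/44$. Let $p_\theta$ be the density of $X$ at $\theta$, and put $m=Ep_\theta$, $m'=Ep_{\Phi(\theta)}$, and $m_+=(1-\eta)m+\eta m'$. The new prior $\Pi_+$ and its Bayes procedure $T_+$ satisfy
$$r(\Pi_+)=r+\eta\bar\gamma-\int|T_+-T|^2m_+,\qquad m_+(T_+-T)=\eta\,E\big[\{B\Phi(\theta)-T\}\,p_{\Phi(\theta)}\big].$$
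The last vector has length at most $2\eta m'$, and $m_+\ge m/2$. By the Cauchy–Schwarz inequality,
$$\int|T_+-T|^2m_+\le8\eta^2\int\frac{m'^2}m\le8\eta^2E\int\frac{p_{\Phi(\theta)}^2}{p_\theta}=8\eta^2E\exp\big(|A\{\Phi(\theta)-\theta\}|^2\big)\le22\eta^2.$$
This gives the stated increase, so an unstable prior can be improved by arbitrarily small displacements. Conversely, if $\bar\gamma_\delta(\Pi)=0$, then any prior $\Pi'$ obtained by a displacement of at most $\delta$ has $r(\Pi')\le E_{\Pi'}R\le r$. ∎

### Proofs of Theorems 1 to 3

*Proof of Theorem 2.* We show that every prior with $\omega\le1$ satisfies

$$r\ge r_0-4\sqrt\omega.\tag{8}$$

First take $M=1$ in Eq. 7. Using $2\sqrt{2\rho(H)r}\le2\rho(H)+r$ and $j^2\le r+\omega$, we obtain

$$L(H)\le(2S+7)r+8\rho(H)+6\omega\le9Sr+8\rho(H)+6\omega.\tag{9}$$

This handles the first term in Eq. 4.

For the second term, we bound the posterior covariance. Fix a unit vector $y$. By Eq. 1, the functional $(h,Ah)\mapsto y\cdot Bh$ has norm at most $\sqrt\rho$ when pairs $(h,z)$ are given the norm $(\|h\|^2+|z|^2)^{1/2}$. By the Hahn–Banach theorem, $y\cdot Bh=\psi\cdot h+w\cdot Ah$ for all $h$, with $\|\psi\|_*^2+|w|^2\le\rho$. Therefore $\sigma^2=\operatorname{Var}(y\cdot B\theta\mid X)$ satisfies
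$$\sigma^2=\operatorname{Cov}(y\cdot B\theta,\psi\cdot\theta\mid X)+y\cdot Jw\le\sigma\|\psi\|_*+|J||w|\le\sqrt{\rho(\sigma^2+|J|^2)}.$$
Solving gives $\sigma^2\le\rho+\sqrt\rho\,|J|$. Since $y$ was arbitrary, $E[|J^\top e|^2\mid X]\le\rho|J|^2+\sqrt\rho\,|J|^3$. The inequalities of Jensen and Minkowski give
$$\big(E|J^\top e|^{4/3}\big)^{3/4}\le\rho^{1/2}j+\rho^{1/4}j^{3/2}.$$

Let $\kappa=\rho/L\le1$ and $M=\kappa^{-1/8}$. We have $r\le L\le1$, $j^2\le L+\omega$, and $M\rho^{1/2}\le M\rho^{1/4}\le1$. With $H=\mathbb R^d$, the last three terms of Eq. 7 are thus at most
$$2\kappa^{7/8}L,\qquad3\kappa^{3/8}L,\qquad3\kappa^{1/8}L+3\sqrt\omega.$$
The left side is at least $(1-\kappa^{1/8})L$. Hence $Sr\ge(1-9\kappa^{1/8})L-4\sqrt\omega$. This proves Eq. 8, and the theorem is the case $\omega=0$. ∎

*Proof of Theorem 3.* The Bayes risks lie in $[0,1]$. By Lemma 6, they are nondecreasing, and some $k\le K$ has $\bar\gamma_\delta(\Pi_k)\le(88/K)^{1/2}$. Taking $t=K^{-1/6}$ shows that this prior has $\omega\le(10+C_0)K^{-1/6}$. Now apply Eq. 8, which holds trivially when $\omega>1$. ∎

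*Proof of Theorem 1(i).* Consider the norm $N(h)=(\|h\|^2+|Ah|^2)^{1/2}$. Choose $h_1$ with $N(h_1)=1$ and $|Bh_1|^2=\rho$, and let $H=\{h:Bh\cdot Bh_1=0\}$. Choose $h_2\in H$ with $N(h_2)=1$ and $|Bh_2|^2=\rho(H)$.

Fix $\theta$ with $\gamma_\delta(\theta)=0$ and a corresponding subgradient $\phi$. Some $h=c_1h_1+c_2h_2$ with $c_1^2+c_2^2=1$ is orthogonal to $\phi$. It is nonzero and satisfies $N(h)^2\le2$ and $|Bh|^2\ge\rho(H)$. Let $t\to0$ in Lemma 3, first with $\Sigma'=0$ and then with $\Sigma'=hh^\top/\|h\|^2$. This gives $\lambda(\theta)\ge0$ and $\nabla^2R[h,h]\le4S\lambda(\theta)$. By Lemma 2,
$$\rho(H)\le4S\lambda(\theta)+10R(\theta).$$
This holds $\Pi$-almost surely, so Lemma 1 gives $\rho(H)\le14Sr$. By Eq. 9, $\mathcal R^\star(H)\le L(H)\le121Sr$. ∎

*Proof of Theorem 1(ii).* We take $A=mB$ with $m>0$ small. As $m\to0$, the uniform prior on $\{\theta,-\theta\}$ has Bayes risk tending to $|B\theta|^2$, uniformly over $\Theta$. Hence

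$$\mathcal R^\star(H)\ge\max_{\Theta\cap H}|B\theta|^2-o(1)\quad\text{uniformly in }H.\tag{10}$$

Also, for any $v,w\in\Theta$, each section $\Theta\cap H$ contains a point $\alpha v+\beta w$ with $|\alpha|+|\beta|=1$.

Suppose first that $s<4$. An Auerbach basis supplies $v,w\in\Theta$ and two biorthogonal functionals of dual norm one. Use these as the rows of $B$. A least favorable prior is stable and has $r\le2$, while Eq. 10 gives $\mathcal R^\star(H)\ge1/3$ for small $m$. This suffices.

Now let $4\le s<S$. We first find a sharply curved boundary point, using the duality between smoothness and convexity (*16*). Suppose that
$$\|\phi+\psi\|_*^2+\|\phi-\psi\|_*^2\ge2\|\phi\|_*^2+2\|\psi\|_*^2/s$$
held for all $\phi$ and $\psi$. Taking Legendre transforms would give
$$\tfrac12\|x+h\|^2+\tfrac12\|x-h\|^2\le\sup_{\phi,\psi}\big\{2\phi\cdot x+2\psi\cdot h-\|\phi\|_*^2-\|\psi\|_*^2/s\big\}=\|x\|^2+s\|h\|^2,$$
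contrary to $s<S$. The inequality therefore fails for some $\phi$ and $\psi$ with $\|\psi\|_*=1$.

The function $t\mapsto\|\phi+t\psi\|_*^2-t^2/s$, minus its affine interpolant at $\pm1$, then has an interior maximum on $[-1,1]$. Shifting $\phi$ to this point gives a number $b$ such that
$$\|\phi+t\psi\|_*^2\le\|\phi\|_*^2+bt+t^2/s\quad\text{for all small }|t|.$$
Here $\phi\ne0$ because $s>1$, so we may rescale to $\|\phi\|_*=1$. Choose $v\in\Theta$ with $\phi\cdot v=1$. The bound $(1+t\,\psi\cdot v)^2\le1+bt+t^2/s$ forces $b=2\psi\cdot v$ and $|\psi\cdot v|\le s^{-1/2}\le1/2$. For $\theta\in\Theta$ and small $|t|$, it follows that
$$(\phi+t\psi)\cdot\theta\le1+t\,\psi\cdot v+t^2/(2s).$$
Put $y=1-\phi\cdot\theta\ge0$ and $t=s\,\psi\cdot(\theta-v)$. We obtain $\{\psi\cdot(\theta-v)\}^2\le2y/s$ for $\theta$ near $v$. The vector $\chi=\psi-(\psi\cdot v)\phi$ has $\chi\cdot\theta=\psi\cdot(\theta-v)+(\psi\cdot v)y$, so

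$$(\chi\cdot\theta)^2\le\{2/s+o(1)\}\,y\quad\text{as }\theta\to v\text{ in }\Theta.\tag{11}$$

Define $B\theta=(\phi\cdot\theta,\chi\cdot\theta)$, so that $Bv=(1,0)$. Let $\Pi$ put mass $1-1/s$ at $v$ and mass $1/s$ at $-v$. Then $r(\Pi)\le4/s$. The Bayes procedure is $\big(\tanh\{mX_1+\tfrac12\log(s-1)\},\,0\big)$, and its risk has the form $f_m(\phi\cdot\theta)+(\chi\cdot\theta)^2$. As $m\to0$, the function $f_m(z)$ and its derivative converge to $(z-1+2/s)^2$ and its derivative. For small $m$, we therefore have $f_m'(1)\ge3/s$ and $f_m'(-1)\le-3/s$. By Eq. 11 and the symmetry of $\Theta$, both $v$ and $-v$ are local maximizers of the risk. Thus $\Pi$ is stable.

Finally, choose $w\in\Theta$ with $\psi\cdot w=1$, so that $\chi\cdot w\ge1/2$. If $|\alpha|+|\beta|=1$, then
$$|B(\alpha v+\beta w)|^2\ge(1-2|\beta|)_+^2+\beta^2/4\ge1/17.$$
For small $m$, Eq. 10 gives $\mathcal R^\star(H)\ge1/18\ge s\,r(\Pi)/72$ for every $H$. ∎

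### Constructions of stable priors

*Proof of Result 1.* By strict convexity, $v$ is a vertex, and $Bv\cdot B(w-v)<0$ for every other vertex $w$. Let $q(X)$ be the posterior probability of $-v$. Then
$$R(\theta)=|B(\theta-v)|^2+4E_\theta[q]\,Bv\cdot B(\theta-v)+4E_\theta[q^2]\,|Bv|^2.$$
Let $\ell=p_{-v}/p_v$, which has all moments. For $\epsilon\le1/2$, we have $q\le2\epsilon\ell$, and $q/\epsilon\to\ell$ as $\epsilon\to0$. Also $\nabla E_\theta[q^k]=E_\theta[q^kA^\top Z]=O(\epsilon^k)$ for $k=1,2$. Hence
$$\nabla R(v)=4\epsilon B^\top Bv+o(\epsilon),\qquad\nabla R(-v)=-4B^\top Bv+o(1).$$
For small $\epsilon$, the derivative of $R$ from either atom toward every other vertex is negative. Both atoms are therefore strict local maximizers. The constant procedure $Bv$ has Bayes risk $4\epsilon|Bv|^2$. ∎

*Proof of Result 2.* We work with $A=mI$ and $B=I$. Replacing $\theta$ by $m\theta$ gives the stated model and multiplies all risks by $m^2$.

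Let $k=\lceil p\rceil$, so that $3\le k\le2(p-1)$. On $\mathbb R^k$, consider the uniform prior on the permutations of $(-b,a,\dots,a)$. Its Bayes risk $r_m(a,b)$ is smooth in $(m,a,b)$ and equals $(1-1/k)(a+b)^2$ at $m=0$. Let $(a_m,b_m)$ maximize it over the arc $(k-1)a^p+b^p=1$, $a,b\ge0$. By Hölder's inequality, the maximizer at $m=0$ is unique and satisfies $b_0^{p-1}=(k-1)a_0^{p-1}$. Thus $0<a_0<b_0$, and $(a_m,b_m)\to(a_0,b_0)$ as $m\to0$.

Let $R_m$ be the risk function of the corresponding Bayes procedure. It is invariant under permutations, so $R_m(-b,a,\dots,a)\ge r_m(a,b)$, with equality at $(a_m,b_m)$. The two sides have the same gradient there. By the Lagrange condition and symmetry, $\nabla R_m=\mu_m\nabla\|\theta\|_p^p$ at every atom, for one multiplier $\mu_m$.

As $m\to0$, $R_m$ converges locally in $C^2$ to $\sum_i(\theta_i-\tau)^2$, where $\tau=\{(k-1)a_0-b_0\}/k$, and $\mu_m$ has a positive limit. At an atom, the Hessian of $R_m-\mu_m\|\theta\|_p^p$ converges to the diagonal matrix with entries
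$$2-2(p-1)(\theta_i-\tau)/\theta_i.$$
The ratio $(\theta_i-\tau)/\theta_i$ equals $(a_0+b_0)/(ka_0)$ or $(k-1)(a_0+b_0)/(kb_0)$. Both exceed $2/k\ge1/(p-1)$. For small $m$, every atom is therefore an unconstrained local maximizer of $R_m-\mu_m\|\theta\|_p^p$, and $\mu_m>0$.

Take the product of $N$ copies of this prior. Its atoms lie on the boundary of $\Theta=\{\theta\in\mathbb R^{kN}:\|\theta\|_p^p\le N\}$. The risk is additive over blocks and the multiplier is common to them, so the product prior is stable. Its Bayes risk is at most $4N$. The uniform prior on $\{\pm k^{-1/p}\}^{kN}$ has Bayes risk $\{1-o(1)\}Nk^{1-2/p}$ as $m\to0$, uniformly in $N$. Since $k^{1-2/p}\ge p^{1-2/p}\ge p/2.1$, a small fixed $m$ gives $\mathcal R^\star\ge4Np/9$. Let $N\to\infty$. ∎

*Proof of Result 3.* The Bayes procedure is $m\,\ell(m|x|)\,x/|x|$, where $\ell(y)=\coth y-1/y$. Its Bayes risk is $r(m)=m^2E[1-\ell(m|X|)^2]$. For $y\ge1$,
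$$1-\ell(y)^2=2/y-1/y^2+O(\exp(-y)).$$
The event $|X|<m/2$ makes an exponentially small contribution. Newton's shell theorem gives $E|X|^{-1}=1/m$ up to an exponentially small error, and $E|X|^{-2}=\{1+o(1)\}/m^2$. Thus $r(m)=2-\{1+o(1)\}/m^2$, so $r'(m)>0$ for arbitrarily large $m$.

The risk function is radial. At radius $t$, it is at least $r(t)$, with equality at $t=m$. Its radial derivative at $m$ is therefore $r'(m)$, and the prior is stable whenever this is positive. The risk at the origin is $m^2E[\ell(m|Z|)^2]=\{1+o(1)\}m^2$. The procedure $T(x)=x$ shows that $\mathcal R^\star\le3$. ∎

### Proof of the guarantee for finite networks

*Proof of Theorem 4.* Define $e$, $J$, $R$, and $\lambda$ as before, now for the given procedure $T$. Eq. 5 remains valid. Define a symmetric matrix $\Xi$ by
$$b^\top\Xi b=E|(J-W)b|^2+E\big[e\cdot\nabla^2T[b,b]\big].$$
This is half the second derivative at $t=0$ of the Bayes risk of $x\mapsto T(x+tb)-tWb$. By A1, $\Xi\succeq0$. Eq. 5 then gives

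$$\tfrac12E\,\nabla^2R[h,h]=|(WA-B)h|^2+(Ah)^\top\Xi Ah\ge|(WA-B)h|^2.\tag{12}$$

Stationarity in $\alpha$ gives $E[e\cdot T(X)]=0$, so $-E[e\cdot B\theta]=r$. Stationarity in $\beta$ gives $E[e\cdot JX]=0$. Together with Gaussian integration by parts, this yields
$$E[e\cdot JA\theta]=-E[e\cdot JZ]=-E\big[|J|^2+e\cdot\Delta T\big]=-|W|^2-\operatorname{tr}\Xi.$$
Thus $\bar\lambda:=E\lambda\le r-|W|^2$. Integration by parts also gives $W=E[eZ^\top]$, so $|W|^2\le r$ by Bessel's inequality. Writing $\bar\lambda_+=\max\{\bar\lambda,0\}$, we conclude that

$$|W|^2+\bar\lambda_+\le r.\tag{13}$$

Now consider the perturbation in A2. By Jensen's inequality and Eq. 3, the quantity $y_t=E\|\theta+t\xi h\|^2-1$ lies in $[0,St^2\|h\|^2]$. The perturbation changes the Bayes risk by
$$\tfrac12t^2E\,\nabla^2R[h,h]-y_t\bar\lambda+o(t^2).$$
By A2 and Eq. 12, $|(WA-B)h|^2\le S\bar\lambda_+\|h\|^2$. By Eq. 13, the maximal risk of $x\mapsto Wx$ over $\Theta$ is at most $|W|^2+S\bar\lambda_+\le Sr$. In particular, $L\le Sr$.

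Stationarity in $\alpha$ and $D$ makes $e$ orthogonal to $T(X)-W^\star X$. Since $E\|\theta\|^2=1$,
$$r+E|T(X)-W^\star X|^2=|W^\star|^2+E|(W^\star A-B)\theta|^2\le L.$$
This gives the remaining inequalities. If $S=1$, then $T(X)=W^\star X$ almost surely. Equality holds everywhere because $T$ is continuous and $X$ has a positive density.

For existence on an ellipsoid, take $\Sigma_0$ from the proof of Lemma 4 with $H=\mathbb R^d$. The convex hull in that proof consists of all covariances $\Sigma$ with $E_{N(0,\Sigma)}\|\theta\|^2\le1$. Since $F$ is nondecreasing in $\Sigma$, we may scale $\Sigma_0$ so that equality holds. Under $N(0,\Sigma_0)$, the Bayes procedure is linear, with Bayes risk $\min_WF(W,\Sigma_0)=L$. The procedure $x\mapsto W^\star x$ has Bayes risk at most $L$ under every normalized prior. The two therefore form a global equilibrium, and the linear terms of the two networks represent it. ∎

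## REFERENCES AND NOTES

1. A. Luedtke, M. Carone, N. Simon, O. Sofrygin, Learning to learn from data: Using deep adversarial learning to construct optimal statistical procedures. *Sci. Adv.* **6**, eaaw2140 (2020).
2. W. Nelson, Minimax solution of statistical decision problems by iteration. *Ann. Math. Stat.* **37**, 1643–1657 (1966).
3. P. J. Kempthorne, Numerical specification of discrete least favorable prior distributions. *SIAM J. Sci. Stat. Comput.* **8**, 171–184 (1987).
4. K. Gupta, A. S. Suggala, A. Prasad, P. Netrapalli, P. Ravikumar, Learning minimax estimators via online learning. arXiv:2006.11430 (2020).
5. A. Aradillas Fernández *et al.*, Epsilon-minimax solutions of statistical decision problems. arXiv:2509.08107 (2025).
6. J. L. Montiel Olea, E. Zubova, Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent. arXiv:2607.05350 (2026).
7. C. Domingo-Enrich, S. Jelassi, A. Mensch, G. M. Rotskoff, J. Bruna, A mean-field analysis of two-player zero-sum games. arXiv:2002.06277 (2020).
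8. A. No, T. Yoon, S. Kwon, E. K. Ryu, WGAN with an infinitely wide generator has no spurious stationary points. arXiv:2102.07541 (2021).
9. S. Feizi, F. Farnia, T. Ginart, D. Tse, Understanding GANs: The LQG setting. arXiv:1710.10793 (2017).
10. M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16**, 120–133 (1980).
11. A. Juditsky, A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46**, 1603–1629 (2018).
12. M. Neykov, Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714 (2025).
13. S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira, Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, in *Conference on Learning Theory* (2017).
14. M. Journée, F. Bach, P.-A. Absil, R. Sepulchre, Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* **20**, 2327–2351 (2010).
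15. O. Shamir, Are ResNets provably better than linear predictors? *Adv. Neural Inf. Process. Syst.* **31** (2018).
16. K. Ball, E. A. Carlen, E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115**, 463–482 (1994).
17. D. L. Donoho, Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270 (1994).
18. C. Villani, A short proof of the "concavity of entropy power." *IEEE Trans. Inf. Theory* **46**, 1695–1696 (2000).
19. D. Guo, Y. Wu, S. Shamai, S. Verdú, Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* **57**, 2371–2385 (2011).
20. M. Ledoux, M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).
21. M. Sion, On general minimax theorems. *Pacific J. Math.* **8**, 171–176 (1958).
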